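# The Exact Worst-Case Price of Zero Forcing with Time Sharing

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much zero forcing can lose against the best linear precoder in the Gaussian broadcast channel with single-antenna users. The channel is known, time sharing is allowed, and the power constraints hold on average. We prove that any linear precoder with SINRs $\gamma_k$ can be replaced by a schedule of zero forcing precoders which serves user $k$ for a fraction $\gamma_k/(1+\gamma_k)$ of the time at SNR $1+\gamma_k$, with no increase in the transmit covariance. Hence, for every channel matrix and under total or per-antenna constraints, zero forcing attains the entire linear precoding rate region with $e-1$ times the power (2.35 dB). With no extra power, each user keeps a fraction $\ln 2$ of its rate and loses at most $\Delta\approx0.2586$ bit. All three constants are optimal. Under per-antenna constraints the guarantees need generalized inverses, and fail for the pseudo-inverse. We also prove that time-shared zero forcing dirty paper coding attains the sum capacity with $e$ times the power, and that this factor is optimal.**

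***Index Terms*— Zero forcing precoding, Generalized inverses, Per-antenna constraints, User selection, Determinantal point processes.**

## I. Introduction

The capacity region of the multiple input single output (MISO) broadcast channel is achieved by dirty paper coding (DPC) [1], [2]. Practical transmitters use linear precoding, and very often they restrict it further to zero forcing (ZF) over a selected group of users. The restriction turns the channel into parallel interference-free links. It is natural to ask what it costs.

The answer is known in special regimes. With user selection, ZF is asymptotically optimal when the number of independently fading users grows [3], and greedy selection performs well in simulations [4]. Its offset at high signal-to-noise ratio (SNR) was computed in [5], and large random channels were analyzed in [6], [7]. On the other hand, inverting an ill-conditioned channel can be far worse than using a regularized inverse [8]. To our knowledge, the best guarantee that holds for every channel and SNR comes from [9]: under a total power constraint, serving one user attains a fraction $1/\min(N,K)$ of the sum capacity, where $N$ and $K$ are the numbers of antennas and users. This fraction vanishes in large systems.

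Our starting point is the work of Wiesel, Eldar and Shamai [10], who found the best precoder within the ZF class. They showed that the pseudo-inverse is optimal under a total power constraint, and that other generalized inverses can be better under per-antenna constraints. They closed by asking about regularized precoders and about ZF DPC. Design methods for such extensions were given in [11]–[13]. These works do not bound the loss due to the ZF restriction itself.

We show that this loss is bounded by universal constants, and we find them exactly. Suppose that time sharing is allowed and that power is averaged over time. If a linear precoder gives user $k$ the signal-to-interference-plus-noise ratio (SINR) $\gamma_k$, then ZF with $c$ times the power simultaneously gives every user the rate
$$\phi_c(\gamma_k),\qquad\text{where}\quad \phi_c(\gamma)=\frac{\gamma}{1+\gamma}\log\bigl(1+c(1+\gamma)\bigr). \tag{1}$$
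The function $\phi_c$ cannot be increased at any $\gamma>0$ or $c>0$. The constants $e-1$, $\ln2$ and $\Delta$ follow from (1). Under a total power constraint we also treat a single ZF precoder with user selection and no time sharing. Its worst-case throughput loss is $(\Delta+o(1))K$. Finally, we compare time-shared ZF DPC with the sum capacity.

The method is to select the users by a determinantal point process whose weights are the powers in the dual uplink. We use an expectation formula of Mutný, Dereziński and Krause [14]. It belongs to a line of work in numerical linear algebra which shows that determinantal sampling acts as regularization [15]. Such processes have also been used to schedule interfering links [16]. The passage from a total power constraint to general constraints uses weighted power constraints, as in [17].

Section II states the problem and Section III introduces determinantal selection. Sections IV and V treat total and per-antenna constraints, respectively. Section VI proves that the bounds are tight, and Section VII addresses ZF DPC.

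Matrices and column vectors are written in bold upper and lower case. We write $(\cdot)^*$, $(\cdot)^-$ and $(\cdot)^\dagger$ for the conjugate transpose, a generalized inverse and the pseudo-inverse. The Frobenius norm is $\|\cdot\|_F$, and $\mathbf X\preceq\mathbf Y$ means that $\mathbf Y-\mathbf X$ is positive semidefinite. The $k$'th coordinate vector is $\mathbf e_k$ and the all-ones vector is $\mathbf 1$. Logarithms are natural, and rates are in nats unless bits are indicated.

## II. Problem formulation

User $k$ receives
$$y_k=\mathbf h_k^*\mathbf x+w_k,\qquad k=1,\dots,K,$$
where $\mathbf x\in\mathbb C^N$ and $w_k$ is circular Gaussian noise of unit variance. The channel matrix $\mathbf H$ has rows $\mathbf h_k^*$ and rank $r$. It is fixed and known, and is otherwise arbitrary. In particular, $K$ may exceed $N$.

A linear precoder $\mathbf T=[\mathbf t_1,\dots,\mathbf t_K]$ sends $\mathbf x=\mathbf T\mathbf s$, where $\mathbf s$ has independent Gaussian entries of unit variance. Interference is treated as noise, so that user $k$ has rate $\log(1+\gamma_k)$ with
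$$\gamma_k=\frac{|\mathbf h_k^*\mathbf t_k|^2}{1+\sum_{j\ne k}|\mathbf h_k^*\mathbf t_j|^2}. \tag{2}$$

Let $\mathbf H_S$ consist of the rows indexed by a set $S$. A *ZF precoder* with active set $S$ has $\mathbf t_k=\mathbf 0$ for $k\notin S$, and its other columns form the matrix
$$\mathbf H_S^-\,\mathrm{diag}\{\sqrt{q_k}\}_{k\in S}.$$
Here $\mathbf H_S$ has full row-rank, $\mathbf H_S\mathbf H_S^-=\mathbf I$, and $S$ may be empty. An active user sees no interference and has SNR $q_k$.

Let $d_k(S)$ be the squared distance from $\mathbf h_k$ to the span of $\{\mathbf h_j:j\in S,\ j\neq k\}$. Since $\mathbf t_k$ is orthogonal to this span,
$$\|\mathbf t_k\|^2\ge q_k/d_k(S), \tag{3}$$
with equality for the pseudo-inverse.

A *schedule* divides the time among finitely many precoders. We regard it as a random precoder, with the time fractions as probabilities. Its rates are $E\{\log(1+\gamma_k)\}$ and its covariance is $\mathbf Q=E\{\mathbf T\mathbf T^*\}$. A *ZF schedule* uses only ZF precoders. The power constraints are
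$$\mathrm{Tr}\{\mathbf A_i\mathbf Q\}\le P_i,\qquad i=1,\dots,I, \tag{4}$$
where $P_i>0$, $\mathbf A_i\succeq\mathbf 0$ and $\sum_i\mathbf A_i$ is invertible. The two main cases are:

- Total power: $\mathrm{Tr}\{\mathbf Q\}\le P$.
- Per-antenna power: $[\mathbf Q]_{n,n}\le P/N$ for all $n$.

Let $\mathcal R_{\rm lin}$ be the set of non-negative rate vectors that are met or exceeded by a schedule satisfying (4). Let $\mathcal R_{\rm ZF}(c)$ be the corresponding set for ZF schedules, with every $P_i$ replaced by $cP_i$. Our goal is to compare these regions.

## III. Determinantal user selection

We need two known tools, and include their short proofs. For $\mathbf p\ge\mathbf 0$ define the uplink SINRs
$$\Gamma_k(\mathbf p)=p_k\mathbf h_k^*\mathbf B_k^{-1}\mathbf h_k,\qquad \mathbf B_k=\mathbf I+\sum_{j\ne k}p_j\mathbf h_j\mathbf h_j^*.$$
The first tool is uplink-downlink duality [18], [19].

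*Lemma 1:* If $\mathbf T$ gives each user an SINR of at least $\gamma_k>0$, then there is $\mathbf p>\mathbf 0$ with $\sum_kp_k\le\|\mathbf T\|_F^2$ and $\Gamma_k(\mathbf p)=\gamma_k$ for all $k$.

*Proof:* Write $\mathbf t_k=\sqrt{\rho_k}\,\mathbf v_k$ with $\|\mathbf v_k\|=1$. Define $\mathbf G$ by $G_{kk}=|\mathbf h_k^*\mathbf v_k|^2/\gamma_k$ and $G_{kj}=-|\mathbf h_k^*\mathbf v_j|^2$ for $j\ne k$. The assumption says that $\mathbf G\boldsymbol\rho\ge\mathbf 1$ with $\boldsymbol\rho>\mathbf 0$. Thus $\mathbf G$ is a nonsingular M-matrix, and $\mathbf G^{-1}$ has non-negative entries.

The vector $\mathbf p=(\mathbf G^T)^{-1}\mathbf 1$ is non-negative and its sum is $\mathbf 1^T\mathbf G^{-1}\mathbf 1\le\mathbf 1^T\boldsymbol\rho$. It satisfies $p_k|\mathbf h_k^*\mathbf v_k|^2=\gamma_k\mathbf v_k^*\mathbf B_k\mathbf v_k$, so $\Gamma_k(\mathbf p)\ge\gamma_k$ by the Cauchy–Schwarz inequality. Among all the vectors that satisfy these inequalities, choose one with minimal sum. If the $k$'th inequality were strict, we could decrease $p_k$ without decreasing any other $\Gamma_j$. ■

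Given $\mathbf p$, let $\mathbf L$ have the entries $L_{jk}=\sqrt{p_jp_k}\,\mathbf h_j^*\mathbf h_k$, and let $\mathbf L_S$ be its principal submatrix on $S$, with $\det\mathbf L_\emptyset=1$. We select the active set according to
$$\Pr\{S\}=\frac{\det\mathbf L_S}{\det(\mathbf I+\mathbf L)}. \tag{5}$$
These probabilities sum to one, and $\mathbf H_S$ has full row-rank whenever $\Pr\{S\}>0$. The law (5) is a determinantal point process. It can be sampled efficiently, and the events $\{k\in S\}$ have non-positive pairwise covariances [15], [20].

The second tool combines its marginals with the diagonal part of [14, Theorem 1 and Remark 1].

*Lemma 2:* Under (5),
$$\Pr\{k\in S\}=\frac{\Gamma_k}{1+\Gamma_k},\qquad E\left\{\frac{1_{k\in S}}{d_k(S)}\right\}\le\frac{p_k}{1+\Gamma_k}. \tag{6}$$

*Proof:* Expansion in principal minors and the matrix determinant lemma give
$$\sum_{S\not\ni k}\det\mathbf L_S=\det\mathbf B_k,\qquad\det(\mathbf I+\mathbf L)=(1+\Gamma_k)\det\mathbf B_k.$$
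Hence $\Pr\{k\notin S\}=1/(1+\Gamma_k)$. For $k\in S$ we have $\det\mathbf L_S=p_kd_k(S)\det\mathbf L_{S\setminus k}$. Therefore, the expectation in (6) equals $p_k\sum\Pr\{S\setminus k\}$, where the sum is over the sets $S\ni k$ of positive probability. This sum is at most $\Pr\{k\notin S\}$. ■

## IV. Total power constraint

For an SINR vector $\boldsymbol\gamma$, put
$$\tau_k=\frac{\gamma_k}{1+\gamma_k}.$$
We say that a ZF schedule *matches* $\boldsymbol\gamma$ if each user $k$ is active for a fraction $\tau_k$ of the time and has SNR $1+\gamma_k$ whenever it is active. The average SNR of the user is then exactly $\gamma_k$. Multiplying the power of such a schedule by $c$ yields the rates $\phi_c(\gamma_k)$ in (1).

*Theorem 1:* Let $\mathbf T$ be any linear precoder, with SINRs $\boldsymbol\gamma$. There is a ZF schedule, based on pseudo-inverses, which matches $\boldsymbol\gamma$ and has average total power at most $\|\mathbf T\|_F^2$.

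*Proof:* Users with $\gamma_k=0$ are never activated. Deleting them and their columns does not decrease the other SINRs. For the remaining users, take $\mathbf p$ from Lemma 1, draw $S$ from (5), and let $\mathbf T_S$ be the ZF precoder with the active columns $\mathbf H_S^\dagger\,\mathrm{diag}\{\sqrt{1+\gamma_k}\}$. By (6) this schedule matches $\boldsymbol\gamma$. By (3) and (6),
$$E\{\|\mathbf T_S\|_F^2\}=\sum_k(1+\gamma_k)\,E\left\{\frac{1_{k\in S}}{d_k(S)}\right\}\le\sum_kp_k\le\|\mathbf T\|_F^2.\qquad■$$

The same construction applies to the classical user selection problem [3], [4], in which one ZF precoder is used all the time.

*Theorem 2:* Let $\mathbf T$ have SINRs $\boldsymbol\gamma$ and $\|\mathbf T\|_F^2\le P$. For weights $\mu_k\ge0$, let $V$ be the largest weighted sum-rate of a single ZF precoder with total power at most $P$, optimized over its active set. Then
$$V\ge\sum_k\mu_k\left[\log(1+\gamma_k)-\frac1e\right], \tag{7}$$
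$$V\ge\frac12\sum_k\mu_k\log(1+\gamma_k). \tag{8}$$
If all the weights equal one, then also
$$V\ge\sum_k\phi_1(\gamma_k)-\frac32r^{2/3}. \tag{9}$$

*Proof:* See Appendix I. ■

## V. Per-antenna power constraints

Theorem 1 controls only the trace of the covariance, and its schedule may overload some antennas. We now show that generalized inverses can control the whole matrix. This handles all constraints of the form (4) at once.

### A. The general guarantee

*Theorem 3:* Let $\mathbf T$ be any linear precoder, with SINRs $\boldsymbol\gamma$. There is a ZF schedule which matches $\boldsymbol\gamma$ and whose covariance satisfies
$$\mathbf Q\preceq\mathbf T\mathbf T^*. \tag{10}$$

*Proof:* Let $\mathcal C$ be the set of Hermitian matrices $\mathbf M$ such that some ZF schedule matching $\boldsymbol\gamma$ has covariance $\mathbf Q\preceq\mathbf M$. This set is non-empty by Theorem 1. It is convex because a mixture of matching schedules is matching.

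We claim that $\mathcal C$ is closed. In a matching schedule, replace all the precoders that have the same active set $S$ by their conditional mean $\mathbf T_S$. The ZF equations are affine and are the same for all of them, so they still hold. The covariance does not increase, since $E\{\mathbf X\}E\{\mathbf X\}^*\preceq E\{\mathbf X\mathbf X^*\}$. Now let $\mathbf M_n\in\mathcal C$ converge to $\mathbf M$, and take corresponding schedules with one precoder per set. Along a subsequence, the probabilities of all the sets converge. If the limit is positive for $S$, then the precoders of $S$ are bounded and converge along a further subsequence. Omitting the other sets only decreases the covariance. The limiting schedule matches $\boldsymbol\gamma$ and shows that $\mathbf M\in\mathcal C$.

Suppose that $\mathbf T\mathbf T^*\notin\mathcal C$. Then there is a Hermitian $\boldsymbol\Lambda$ with
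$$\mathrm{Tr}\{\boldsymbol\Lambda\mathbf T\mathbf T^*\}<\inf_{\mathbf M\in\mathcal C}\mathrm{Tr}\{\boldsymbol\Lambda\mathbf M\}. \tag{11}$$
Since $\mathcal C$ is closed under the addition of positive semidefinite matrices, $\boldsymbol\Lambda\succeq\mathbf 0$. Since the members of $\mathcal C$ are positive semidefinite, adding a small multiple of $\mathbf I$ to $\boldsymbol\Lambda$ preserves (11). We may thus assume that $\boldsymbol\Lambda$ is positive definite.

Apply Theorem 1 to the channel $\mathbf H\boldsymbol\Lambda^{-1/2}$ and the precoder $\boldsymbol\Lambda^{1/2}\mathbf T$, whose SINRs are again $\boldsymbol\gamma$. Multiply the resulting precoders by $\boldsymbol\Lambda^{-1/2}$. We obtain a matching schedule for $\mathbf H$, based on the generalized inverses
$$\mathbf H_S^-=\boldsymbol\Lambda^{-1}\mathbf H_S^*\left(\mathbf H_S\boldsymbol\Lambda^{-1}\mathbf H_S^*\right)^{-1},$$
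with $\mathrm{Tr}\{\boldsymbol\Lambda\mathbf Q\}\le\mathrm{Tr}\{\boldsymbol\Lambda\mathbf T\mathbf T^*\}$. This contradicts (11). ■

To translate the theorem into rates, define
$$\Delta=\max_{\gamma\ge0}\ \bigl[\log(1+\gamma)-\phi_1(\gamma)\bigr].$$
With $u=2+\gamma$, the derivative of the bracket has the sign of $2-2/u-\log u$. This expression is positive at $u=2$ and decreases to $-\infty$ for $u>2$. The maximum is therefore attained at its unique root, $\gamma^\star\approx2.9216$, and $\Delta\approx0.1792$ nat, or $0.2586$ bit.

*Corollary 1:* For every channel, all constraints (4), and every $\mathbf R\in\mathcal R_{\rm lin}$,
$$\mathbf R\in\mathcal R_{\rm ZF}(e-1),\qquad(\log2)\,\mathbf R\in\mathcal R_{\rm ZF}(1),\qquad(\mathbf R-\Delta\mathbf 1)^+\in\mathcal R_{\rm ZF}(1). \tag{12}$$

*Proof:* Apply Theorem 3 to each precoder in a schedule that achieves $\mathbf R$. The third claim follows from the definition of $\Delta$. For the other two, put $z=1+\gamma>1$ and $y=1/z$.

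The inequality $\phi_{e-1}(\gamma)\ge\log z$ is equivalent to $\log(e-1+y)\ge(\log z)/(z-1)$. By concavity and $\log(e-1)>1/2$,
$$\log(e-1+y)\ge(1-y)\log(e-1)+y\ge\frac{1+y}2\ge\sqrt y\ge\frac{\log z}{z-1}.$$
The last step holds because the logarithmic mean of $1$ and $z$ is at least their geometric mean. This proves the first claim.

The convex function $(1+z)^{1/\log2}$ equals $1$ at $z=0$ and $e$ at $z=1$. It is therefore at least $1+(e-1)z$ for $z\ge1$. Hence $\phi_1\ge(\log2)\phi_{e-1}$, which proves the second claim. ■

The guarantees hold for all the users simultaneously. They therefore apply to throughput, to max-min fairness of the rates, and to any weighted sum-rate. The following values, in bits, illustrate (1).

| SINR $\gamma$ | $-10$ dB | $0$ dB | $5$ dB | $10$ dB | $20$ dB |
|---|---|---|---|---|---|
| Linear precoder | 0.138 | 1.000 | 2.057 | 3.459 | 6.658 |
| ZF guarantee $\phi_1(\gamma)$ | 0.097 | 0.792 | 1.799 | 3.259 | 6.606 |

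### B. Channel uncertainty

A common reason for regularizing the inverse is that the $\mathbf h_k$ are only estimates. Suppose that their errors have covariances $\boldsymbol\Sigma_k$. The usual model treats the error as noise and adds $\mathrm{Tr}\{\boldsymbol\Sigma_k\mathbf T\mathbf T^*\}$ to the denominator of (2). The matrix inequality (10) also covers this model.

*Proposition 1:* In this model, for any $\boldsymbol\Sigma_k\succeq\mathbf 0$ and any precoder $\mathbf T$, there is a ZF schedule for the estimated channel which satisfies (10) and loses at most $1/e$ nat (0.531 bit) for each user.

*Proof:* Put $\sigma_k^2=1+\mathrm{Tr}\{\boldsymbol\Sigma_k\mathbf T\mathbf T^*\}$ and apply Theorem 3 to the channels $\mathbf h_k/\sigma_k$. When user $k$ is active, its signal power is $(1+\gamma_k)\sigma_k^2$. By (10), its noise-plus-error power has mean at most $\sigma_k^2$, and hence conditional mean at most $\sigma_k^2/\tau_k$ over the active slots. By Jensen's inequality, its rate is at least $\tau_k\log(1+\gamma_k)$. The loss is at most $\log(1+\gamma_k)/(1+\gamma_k)\le1/e$. ■

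### C. The roles of generalized inverses and averaging

Under per-antenna constraints, Corollary 1 depends on both of these ingredients.

*Proposition 2:* Let each antenna have unit power.

1) If only pseudo-inverses are allowed, then none of the three statements in (12) holds with a constant independent of $N$.
2) If every precoder in the schedule must satisfy the constraints by itself, then neither of the first two statements holds with a constant independent of $N$.

*Proof:* 1) Take one user with $\mathbf h=\eta[1,N^{-1/2},\dots,N^{-1/2}]^T$. The precoder $\mathbf t=\mathbf 1$ has SNR at least $N\eta^2$. The pseudo-inverse gives $\mathbf t=\sqrt q\,\mathbf h/\|\mathbf h\|^2$, and $\|\mathbf h\|^2\le2\eta^2$. A budget $c$ on the first antenna forces $E\{q\}\le4c\eta^2$, so the rate is at most $\log(1+4c\eta^2)$. Let $\eta\to0$ for the first two statements and $\eta\to\infty$ for the third.

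2) Take a complete binary tree of depth $J$. The users are its $2^J$ leaves, and the antennas are all of its nodes. A node at depth $j$ has gain $\eta2^{-j/2}$ to the leaves of its subtree and zero gain to the others. Let it send each of these leaves the amplitude $2^{-(J-j)/2}$. This precoder is feasible and has $\mathbf h_k^*\mathbf t_k=\eta(J+1)2^{-J/2}$. Its throughput is $\eta^2(J+1)^2(1+o(1))$ as $\eta\to0$.

Now consider a ZF precoder with power at most $c$ on each antenna. For $k\in S$, let $j_k$ be the smallest depth at which the ancestor of $k$ has no other active leaf in its subtree. These subtrees are disjoint, so $\sum_{k\in S}2^{-j_k}\le1$. If $|S|>1$, some other active leaf $l$ shares the ancestor of $k$ at depth $j_k-1$. Thus
$$\sqrt{q_k}=(\mathbf h_k-\mathbf h_l)^*\mathbf t_k\le2\eta\sqrt c\sum_{j\ge j_k}2^{-j/2}.$$
If $|S|=1$, the same bound holds directly, with $j_k=0$. It follows that $q_k\le47c\eta^22^{-j_k}$, and the throughput is at most $47c\eta^2$ for every $J$. ■

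## VI. Tightness

The schedule in Theorem 1 is not optimized for any performance measure. Nevertheless, no other choice of active sets, inverses and powers has a better worst case.

*Theorem 4:* Fix $\gamma>0$ and $c>0$. For all large $K$ there is a $K$-user channel, with $N<K$ and $P=K$, such that as $K\to\infty$:

1) A linear precoder with $\mathbf T\mathbf T^*=(P/N)\mathbf I$ gives all the users the SINR $\gamma+o(1)$.
2) Every ZF schedule with average total power at most $cP$ has throughput at most $K(\phi_c(\gamma)+o(1))$.

The channels are tight frames, which are familiar as optimal spreading sequences [21]. We need frames in which no choice of users is much better than a typical one.

*Lemma 3:* Fix $0<\beta<1$, and let
$$N=\lfloor\beta K\rfloor,\qquad\epsilon=K^{-1/4},\qquad\ell=\lceil\epsilon K\rceil,\qquad\theta(s)=\frac{\beta-s}{1-s}.$$
For all large $K$ there is a $K\times N$ matrix $\mathbf U$ with $\mathbf U^*\mathbf U=\mathbf I$ and the following properties.

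a) The squared norm of every row is within $2\epsilon$ of $\beta$.

b) For any ordered list of at most $N$ distinct rows, let $\delta_i$ be the squared distance from the $i$'th row to the span of the preceding ones. Then fewer than $\ell$ indices satisfy $\delta_i>\theta(i/K)+\epsilon$.

*Proof:* See Appendix II. ■

We also use the water filling function
$$\psi(z)=\max_{q\ge0}\left[\log(1+q)-\frac qz\right]=\begin{cases}\log z-1+1/z,&z\ge1,\\0,&z<1.\end{cases}$$
It is non-decreasing and Lipschitz. For $z>1$ we have $\psi'=(z-1)/z^2$ and $\psi''=(2-z)/z^3$. Together with $\psi\le(z-1)^2/2$ and $z(2-z)\le1$, these give $\psi\psi''\le(\psi')^2$. Hence $\log\psi$ is concave on $z>1$.

*Proof of Theorem 4:* Define
$$\tau=\frac\gamma{1+\gamma},\quad q=c(1+\gamma),\quad z=1+q,\quad g=\gamma+\frac{z\psi(z)}q,\quad\beta=\tau\,\frac{1+g}g,\quad\lambda=\frac\gamma z.$$
Since $g>\gamma$, we have $\tau<\beta<1$. Let $\mathbf H=\sqrt g\,\mathbf U$, with $\mathbf U$ from Lemma 3.

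For the first part, take $\mathbf T=\sqrt{K/N}\,\mathbf U^*$. The matrix $\mathbf U\mathbf U^*$ is an orthogonal projection. Its $k$'th diagonal entry $a_k=\beta+o(1)$ therefore equals the squared norm of its $k$'th row. Thus, uniformly in $k$,
$$\gamma_k=\frac{(gK/N)a_k^2}{1+(gK/N)(a_k-a_k^2)}\ \to\ \frac{g\beta}{1+g-g\beta}=\frac\tau{1-\tau}=\gamma.$$

For the second part, consider any ZF precoder $\mathbf T'$ with active set $S$, and put $s=|S|/K\le\beta$. Fewer than $\ell$ active users satisfy
$$d_k(S)>g\left[\theta(s-\ell/K)+\epsilon\right].$$
Otherwise, listing $S$ with $\ell$ such users last would contradict Lemma 3b, because $\theta$ is decreasing and the distance to a smaller span is at least as large. The exceptional users still satisfy $d_k(S)\le g$. By (3) and the Lipschitz continuity of $\psi$ and of $\theta$ on $(-\infty,\beta]$,
$$\sum_{k\in S}\log(1+q_k)-\lambda\|\mathbf T'\|_F^2\le\sum_{k\in S}\psi\left(\frac{d_k(S)}\lambda\right)\le K\left(F(s)+o(1)\right), \tag{13}$$
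where $F(s)=s\,\psi(g\theta(s)/\lambda)$ and the error is uniform over all ZF precoders.

It remains to maximize $F$ over $[0,\beta]$. The definitions give
$$g\theta(\tau)=\gamma=\lambda z,\qquad g\theta'(\tau)=-(g-\gamma)(1+\gamma).$$
Consequently, $F(\tau)=\tau\psi(z)>0$ and
$$F'(\tau)=\psi(z)-(g-\gamma)\frac qz=0.$$
The function $\theta$ is concave, and $\log\psi$ is concave and increasing. Thus $\log F$ is concave on the interval where $F>0$, and $\tau$ is a global maximizer. Averaging (13) over the schedule bounds the throughput per user by
$$\lambda c+\tau\psi(z)+o(1)=\frac{c\gamma}z+\tau\log z-\frac{\tau q}z+o(1)=\phi_c(\gamma)+o(1),$$
where we used $\tau q=c\gamma$. ■

The linear precoder in Theorem 4 obeys the per-antenna constraints, whereas the ZF bound assumes only the total constraint. The theorem therefore applies to both settings.

*Corollary 2:* Under either total or per-antenna constraints, none of the constants $e-1$, $\log2$ and $\Delta$ in (12) can be improved uniformly over all dimensions and channels. Under a total power constraint and without time sharing, the worst-case throughput loss of ZF with user selection, relative to the best linear precoder, is $(\Delta+o(1))K$.

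*Proof:* As $\gamma\to0$, the ratio $\phi_c(\gamma)/\log(1+\gamma)$ tends to $\log(1+c)$. This limit is below one when $c<e-1$, and equals $\log2$ when $c=1$. Theorem 4 with a small $\gamma$ settles the first two constants. With $\gamma=\gamma^\star$ and $c=1$ it settles the third, and gives a throughput loss of at least $(\Delta-o(1))K$. By (9), the loss without time sharing never exceeds $\Delta K+\frac32K^{2/3}$. ■

## VII. Zero forcing dirty paper coding

In ZF DPC [1], the active users are ordered and $\mathbf t_k$ is orthogonal to the channels of the preceding active users. The interference from those users is removed by DPC, and user $k$ has rate $\log(1+|\mathbf h_k^*\mathbf t_k|^2)$. Let $C$ be the sum capacity under (4). Let $D(c)$ be the supremum of the throughput of ZF DPC schedules under (4), with every $P_i$ replaced by $cP_i$.

*Theorem 5:* For every channel and all constraints (4),
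$$D(e)\ge C,\qquad D(1)\ge C-\min\{r,\,K/e\}. \tag{14}$$
Neither the power factor $e$ nor the coefficients of $r$ and $K$ can be reduced, even under a total power constraint.

The constant $e$ also arises in the rounding of determinant maximization problems [22], and entropy bounds through marginals are used in [23]. The proof below is in the same spirit.

*Proof:* We begin with a total power constraint. By [18], [24], $C$ is the maximum of $\log\det(\mathbf I+\mathbf L)$ over $\mathbf p\ge\mathbf 0$ with $\sum_kp_k\le P$. Take a maximizer and delete the users with $p_k\mathbf h_k=\mathbf 0$. Draw $S$ from (5), and let $\tau_k=\Pr\{k\in S\}$.

Order $S$ arbitrarily and beamform along its Gram–Schmidt vectors. Give an active user the power $cp_k/\tau_k$, so that the average power is at most $cP$. The squared Gram–Schmidt lengths multiply to $\det(\mathbf H_S\mathbf H_S^*)$. Using $\log(1+q)\ge\log q$, we get
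$$D(c)\ge E\{\log\det\mathbf L_S\}+\sum_k\tau_k\log\frac c{\tau_k}.$$
By (5), the expectation equals $C$ minus the entropy of $S$. This entropy is at most the sum of the binary entropies of the $\tau_k$. Hence
$$D(c)\ge C+\sum_kf_c(\tau_k),\qquad f_c(\tau)=\tau\log c+(1-\tau)\log(1-\tau). \tag{15}$$
Now $-(1-\tau)\log(1-\tau)\le\min\{\tau,1/e\}$ and $\sum_k\tau_k=E\{|S|\}\le r$. The schedule therefore achieves the bounds in (14).

Next, consider general constraints. Fix $c\in\{1,e\}$ and let $R$ be the corresponding right hand side in (14). We may assume that $R>0$. Let $\mathcal V$ be the convex set of vectors $\mathbf v$ for which some ZF DPC schedule has throughput at least $R$ and $\mathrm{Tr}\{\mathbf A_i\mathbf Q\}\le v_iP_i$ for all $i$.

For positive weights $\nu_i$ with sum one, put $\boldsymbol\Lambda=\sum_i\nu_i\mathbf A_i/P_i$. The constraints (4) imply $\mathrm{Tr}\{\boldsymbol\Lambda\mathbf Q\}\le1$. Thus the channel $\mathbf H\boldsymbol\Lambda^{-1/2}$, which has rank $r$, has sum capacity at least $C$ at unit total power. The first part of the proof gives a point $\mathbf v\in\mathcal V$ with $\sum_i\nu_iv_i\le c$.

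It follows that $c\mathbf 1$ is in the closure of $\mathcal V$. Otherwise, as in (11), a strictly separating vector could be chosen with positive entries, and we have just excluded this. For every $\alpha>1$ we therefore have $\alpha c\mathbf 1\in\mathcal V$. Dividing the powers by $\alpha$ gives $D(c)\ge R/\alpha$, which proves (14).

For tightness, take $\mathbf H=\sqrt g\,\mathbf U$ from Lemma 3 and a total power $P=K$. The choice $\mathbf p=\mathbf 1$ gives $C\ge N\log g$. In a ZF DPC precoder, the users with positive rate have independent channels, and we delete the others. The $i$'th remaining user has SNR at most $g\delta_i$ times its power. As in (13), for every $\lambda>0$,
$$\frac{D(c)}K\le\lambda c+\int_0^\beta\psi\left(\frac{g\theta(s)}\lambda\right)ds+o(1).$$
Choose $\lambda=\beta/c$. As $g\to\infty$, the quantity $\psi(g\theta/\lambda)-\log g$ decreases to $\log(\theta/\lambda)-1$. Moreover,
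$$\int_0^\beta\log\theta(s)\,ds=\beta\log\beta+(1-\beta)\log(1-\beta).$$
By monotone convergence,
$$\limsup_{g\to\infty}\ \limsup_{K\to\infty}\ \frac{D(c)-C}K\le f_c(\beta).$$
If $c<e$, then $f_c(\beta)<0$ for small $\beta$. Finally, $f_1(1-1/e)=-1/e$, and $f_1(\beta)/\beta\to-1$ as $\beta\to0$, while $r/K\to\beta$. These facts give the three tightness claims. ■

## VIII. Conclusion

We found the exact worst-case loss of ZF relative to linear precoding when time sharing is allowed and the power constraints hold on average. It does not grow with the number of users, the number of antennas, the SNR or the condition number of the channel. In this setting, no regularized or otherwise optimized linear precoder can gain more than 2.35 dB, or 0.259 bit per user, over scheduled generalized inverses. Similarly, optimal DPC gains at most 4.35 dB in throughput over scheduled ZF DPC.

Some questions remain for a single precoder. We do not know the best constants in (7) and (8). Under per-antenna constraints in every slot, Proposition 2 excludes a constant fraction and a constant power factor, but leaves open a constant gap per user. In addition, the schedule of Theorem 1 is explicit once a linear precoder is given, whereas Theorem 3 relies on a separation argument. A comparably simple construction for per-antenna constraints would be useful.

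## Appendix I: Proof of Theorem 2

We may assume that $r\ge1$ and delete the users with $\gamma_k=0$. Let $\mathbf p$, $S$ and $\mathbf T_S$ be as in the proof of Theorem 1. By (6), $E\{1/d_k(S)\mid k\in S\}\le p_k/\gamma_k$. Suppose that an active user is given a fixed power $b_k$ along its column of $\mathbf H_S^\dagger$. Since $\log(1+b_k/y)$ is convex and decreasing in $y$, its average rate satisfies
$$E\left\{1_{k\in S}\log(1+b_kd_k(S))\right\}\ge\tau_k\log\left(1+\frac{b_k\gamma_k}{p_k}\right). \tag{16}$$

To prove (7), take $b_k=p_k$. Every precoder in the schedule is then feasible by itself, so $V$ is at least their average weighted sum-rate. By (16), this is at least $\sum_k\mu_k\tau_k\log(1+\gamma_k)$. It remains to use $\log(1+\gamma)/(1+\gamma)\le1/e$.

To prove (8), note that for $\sigma>0$ and $q\ge1$,
$$(1+\sigma)\log(1+q/\sigma)\ge1+\log q. \tag{17}$$
Indeed, (17) holds at $q=1$, and the derivatives in $q$ satisfy $(1+\sigma)/(\sigma+q)\ge1/q$. Put $\sigma=\|\mathbf T_S\|_F^2/P$, so that $E\{\sigma\}\le1$. For non-empty $S$, the precoder $\mathbf T_S/\sqrt\sigma$ is feasible, and (17) gives
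$$(1+\sigma)V\ge\sum_{k\in S}\mu_k\left[1+\log(1+\gamma_k)\right].$$
This also holds when $S$ is empty. Taking expectations and using $\gamma_k\ge\log(1+\gamma_k)$,
$$2V\ge\sum_k\mu_k\tau_k\left[1+\log(1+\gamma_k)\right]\ge\sum_k\mu_k\log(1+\gamma_k).$$

To prove (9), fix $\kappa>0$. Call user $k$ heavy if $p_k/\tau_k>\kappa P$, and light otherwise. Take $b_k=p_k$ for the heavy users and $b_k=p_k/\tau_k$ for the light ones. By (16), a light user has rate at least $\phi_1(\gamma_k)$. A heavy user falls short of $\phi_1(\gamma_k)$ by at most $\tau_k\log2<p_k/(\kappa P)$. The total shortfall is at most $1/\kappa$.

The power in a slot is at most $WP$, where
$$W=\frac1P\Biggl[\ \sum_{k\text{ heavy}}p_k+\sum_{k\text{ light}}b_k1_{k\in S}\Biggr].$$
We have $E\{W\}\le1$. Since the indicators have non-positive covariances,
$$\mathrm{Var}\{W\}\le\frac1{P^2}\sum_{k\text{ light}}b_k^2\tau_k\le\kappa.$$
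Divide all the powers in the slot by $\max\{1,W\}$, which makes every precoder feasible. Each of the at most $r$ active users loses at most $\log\max\{1,W\}\le(W-1)^+$. Furthermore,
$$E\{(W-1)^+\}\le\tfrac12E\bigl\{|W-E\{W\}|\bigr\}\le\tfrac12\sqrt\kappa.$$
Therefore $V\ge\sum_k\phi_1(\gamma_k)-1/\kappa-r\sqrt\kappa/2$. The choice $\kappa=r^{-2/3}$ gives (9).

## Appendix II: Proof of Lemma 3

Let $\mathbf Z$ be a $K\times(K-N)$ matrix with independent standard complex Gaussian entries. Let the columns of $\mathbf U$ be an orthonormal basis of the orthogonal complement of its range. Then $\|\mathbf U^*\mathbf v\|$ is the distance from $\mathbf v$ to the range of $\mathbf Z$.

Consider first the list of rows $1,\dots,N$. We show that the $\delta_i$ are independent beta variables, which is the complex form of a classical fact [25]. Let $\mathbf z_j^*$ be the $j$'th row of $\mathbf Z$, and let $\mathbf Z_i$ consist of the rows $i,\dots,K$.

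The number $\delta_i$ is the squared distance from $\mathbf e_i$ to the space spanned by $\mathbf e_1,\dots,\mathbf e_{i-1}$ and the columns of $\mathbf Z$. Equivalently, it is the squared distance from the first coordinate vector of $\mathbb C^{K-i+1}$ to the range of $\mathbf Z_i$. Thus
$$\delta_i=1-\mathbf z_i^*(\mathbf Z_i^*\mathbf Z_i)^{-1}\mathbf z_i.$$
In particular, $\delta_1,\dots,\delta_{i-1}$ are functions of $\mathbf z_1,\dots,\mathbf z_{i-1}$ and $\mathbf Z_i^*\mathbf Z_i$. Multiplying $\mathbf Z_i$ from the left by a unitary matrix preserves these variables and the law of $\mathbf Z$. Conditioned on them, the range of $\mathbf Z_i$ is therefore a uniformly distributed subspace of dimension $K-N$. It follows that the $\delta_i$ are independent and
$$\delta_i\sim\mathrm{Beta}(N-i+1,\ K-N).$$

This is the law of the $(N-i+1)$'th smallest of $K-i$ independent uniform variables on $[0,1]$. It exceeds $t$ exactly when at most $N-i$ of them are at most $t$. Since $\theta(i/K)\ge(N-i)/(K-i)$, Hoeffding's inequality yields
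$$\Pr\{\delta_i>\theta(i/K)+\epsilon\}\le e^{-2(K-N)\epsilon^2}.$$

By symmetry, the same holds for every ordered list of $N$ rows, and shorter lists are prefixes of these. There are at most $K^N$ lists and at most $2^N$ choices of $\ell$ indices in each. The probability that property b) fails is thus at most
$$(2K)^Ne^{-2(K-N)\epsilon^2\ell}\le\exp\left(K\log(2K)-2(1-\beta)K^{5/4}\right)\to0.$$

Each squared row norm has the law of $\delta_1$. Applying Hoeffding's inequality to both tails shows that, for large $K$, property a) fails with probability at most $2Ke^{-2(K-1)\epsilon^2}\to0$. Hence both properties hold with positive probability for all large $K$.

## References

[1] G. Caire and S. Shamai (Shitz), "On the achievable throughput of a multiantenna Gaussian broadcast channel," *IEEE Trans. on Information Theory*, vol. 49, no. 7, 2003.

[2] H. Weingarten, Y. Steinberg, and S. Shamai (Shitz), "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. on Information Theory*, vol. 52, no. 9, 2006.

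[3] T. Yoo and A. Goldsmith, "On the optimality of multiantenna broadcast scheduling using zero-forcing beamforming," *IEEE J. on Selected Areas in Communications*, vol. 24, no. 3, 2006.

[4] G. Dimić and N. D. Sidiropoulos, "On downlink beamforming with greedy user selection: Performance analysis and a simple new algorithm," *IEEE Trans. on Signal Processing*, vol. 53, no. 10, 2005.

[5] J. Lee and N. Jindal, "High SNR analysis for MIMO broadcast channels: Dirty paper coding versus linear precoding," *IEEE Trans. on Information Theory*, vol. 53, no. 12, 2007.

[6] S. Verdú and S. Shamai (Shitz), "Spectral efficiency of CDMA with random spreading," *IEEE Trans. on Information Theory*, vol. 45, no. 2, 1999.

[7] S. Wagner, R. Couillet, M. Debbah, and D. T. M. Slock, "Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback," *IEEE Trans. on Information Theory*, vol. 58, no. 7, 2012.

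[8] C. B. Peel, B. M. Hochwald, and A. L. Swindlehurst, "A vector-perturbation technique for near-capacity multiantenna multiuser communication, Part I: Channel inversion and regularization," *IEEE Trans. on Communications*, vol. 53, no. 1, 2005.

[9] N. Jindal and A. Goldsmith, "Dirty-paper coding versus TDMA for MIMO broadcast channels," *IEEE Trans. on Information Theory*, vol. 51, no. 5, 2005.

[10] A. Wiesel, Y. C. Eldar, and S. Shamai (Shitz), "Zero-forcing precoding and generalized inverses," *IEEE Trans. on Signal Processing*, vol. 56, no. 9, pp. 4409–4418, 2008.

[11] R. Zhang, "Cooperative multi-cell block diagonalization with per-base-station power constraints," *IEEE J. on Selected Areas in Communications*, vol. 28, no. 9, 2010.

[12] L.-N. Tran, M. Juntti, M. Bengtsson, and B. Ottersten, "Beamformer designs for MISO broadcast channels with zero-forcing dirty paper coding," *IEEE Trans. on Wireless Communications*, vol. 12, no. 3, 2013.

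[13] H. X. Cordova, "Beyond the pseudo-inverse: GIM precoding for per-antenna power minimisation in MU-MIMO," arXiv:2611.09409, 2026.

[14] M. Mutný, M. Dereziński, and A. Krause, "Convergence analysis of block coordinate algorithms with determinantal sampling," in *Proc. of AISTATS*, 2020, arXiv:1910.11561.

[15] M. Dereziński and M. W. Mahoney, "Determinantal point processes in randomized numerical linear algebra," *Notices of the AMS*, vol. 68, no. 1, 2021, arXiv:2005.03185.

[16] C. Saha and H. S. Dhillon, "Machine learning meets stochastic geometry: Determinantal subset selection for wireless networks," in *Proc. of IEEE Globecom*, 2019.

[17] W. Yu and T. Lan, "Transmitter optimization for the multi-antenna downlink with per-antenna power constraints," *IEEE Trans. on Signal Processing*, vol. 55, no. 6, 2007.

[18] P. Viswanath and D. N. C. Tse, "Sum capacity of the vector Gaussian broadcast channel and uplink-downlink duality," *IEEE Trans. on Information Theory*, vol. 49, no. 8, 2003.

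[19] M. Schubert and H. Boche, "Solution of the multiuser downlink beamforming problem with individual SINR constraints," *IEEE Trans. on Vehicular Technology*, vol. 53, no. 1, 2004.

[20] A. Kulesza and B. Taskar, "Determinantal point processes for machine learning," *Foundations and Trends in Machine Learning*, vol. 5, no. 2–3, 2012.

[21] P. Viswanath, V. Anantharam, and D. N. C. Tse, "Optimal sequences, power control, and user capacity of synchronous CDMA systems with linear MMSE multiuser receivers," *IEEE Trans. on Information Theory*, vol. 45, no. 6, 1999.

[22] A. Nikolov, "Randomized rounding for the largest simplex problem," in *Proc. of ACM STOC*, 2015.

[23] N. Anari, S. Oveis Gharan, and C. Vinzant, "Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids," in *Proc. of IEEE FOCS*, 2018.

[24] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. on Information Theory*, vol. 49, no. 10, 2003.

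[25] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, John Wiley and Sons, 1982.
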